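# A Quadratically Convergent Newton Method for Multiobjective Interval Optimization Problems with Interchanging Boundary Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a Newton method for *multiobjective interval optimization problems* (MIOPs) whose objectives are sums of smooth functions with interval coefficients. The boundary functions of such objectives interchange, so they are nonsmooth, and the lower ones are nonconvex even for convex data. If the vertex realizations are strongly convex, or only strongly quasiconvex, the method converges Q-quadratically from every initial point to a locally Pareto optimal point. No regularity is assumed at the limit. Without convexity, the same conclusion holds whenever one accumulation point satisfies a second-order condition. For an anchored variant, it holds for arbitrary smooth data after almost every linear perturbation. We also give a global iteration bound that is doubly logarithmic in the tolerance, and we show that the underlying search problem is PLS-hard.

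## 1 Introduction

When the coefficients of a multiobjective model are known only up to lower and upper bounds, each objective becomes an *interval-valued mapping* (IVM). One decision is then preferred to another if it is no worse at either end of any objective interval.

The lower end of a term $[a,b]\odot h(x)$ is $ah(x)$ where $h(x)\ge0$ and $bh(x)$ where $h(x)\le0$. The two ends therefore interchange on the set $\{h=0\}$. There the upper boundary function has a convex kink and the lower one has a concave kink. Neither smooth nor convex Newton theory covers this situation.

The aim of this article is a Newton method that reaches locally Pareto optimal points of such problems at a quadratic rate, including points that lie on the kinks.

### 1.1 Literature Survey

Fliege, Graña Drummond and Svaiter [2] proved quadratic convergence of a multiobjective Newton method for smooth, strongly convex, real-valued objectives. Ghosh [3] and Gonçalves, Gonçalves and Melo [4] globalized it by the cubic regularization of Nesterov and Polyak [5]. The quadratic rate in [4] requires every Hessian to be positive definite on a level set. Chen et al. [6] allowed additive convex nonsmooth terms. Chen and Yang [7] obtained a superlinear rate when the iterates converge with unit steps and an aggregated Hessian is positive definite on the whole space.

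For MIOPs, Upadhyay et al. [8] applied Newton's method to the sums of the boundary functions. Mondal, Ghosh and Kim [1] used generalized Hukuhara ($gH$) gradients and Hessians instead, and showed that accumulation points are critical in the $gH$ sense. The later proximal gradient method [9] admits nonsmooth terms with convex boundary functions. For set optimization with finitely many strongly convex selections, Ghosh et al. [10] analyzed a Newton method under a regularity condition at the limit.

Several of our tools come from scalar optimization. Enumerating or sampling the nearly active pieces of a concave term is due to Pang, Razaviyayn and Alvarado [11]. Our second-order condition is modeled on Robinson's strong condition for all multipliers [12]. Quadratically constrained subproblems were used for degenerate programs by Anitescu [13]. Our use of Sard's theorem follows Spingarn and Rockafellar [14]; see also [15].

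### 1.2 Motivation and Work Done

The concluding section of [1] names two difficulties. Interchanging boundary functions prevent a reduction to a smooth problem with $2m$ objectives, and the hoped-for superlinear and quadratic rates are left unproved.

Overcoming them requires a different model. For the problem I-BK1, Table 1 of [1] ends at a point with objective values $([1.737,3.677],[1.393,6.731])$. The point $(2.5,2.5)$ has values $([1.25,3.125],[1.25,5])$, which are better at all four ends. Proposition 3.1 shows that the $gH$-derivatives at a point cannot detect such dominance in general. We therefore take Taylor expansions first and apply interval arithmetic afterwards. This leads to the following results.

1. For strongly quasiconvex vertex realizations, a descent method converges Q-quadratically from every initial point to a locally Pareto optimal point (Corollary 4.1). Any number of kinks may meet at the limit. Linear independence, strict complementarity and uniqueness of multipliers are not required.
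2. Without convexity, a second-order condition at one accumulation point suffices (Theorem 4.2). Even for real-valued objectives, this replaces the positive definiteness used in [2, 4] by positivity on a tangent subspace.
3. For arbitrary smooth data, an anchored variant converges Q-quadratically after almost every linear perturbation (Theorem 4.3).
4. Every Pareto optimal point satisfying the second-order condition is approximated by the limits obtained from nearby initial points (Corollary 4.2).
5. For strongly convex realizations, the iteration count is $O(N\log\log(1/\epsilon))$, where $N$ is the number of sign patterns (Theorem 5.1). No method runs in polynomial time unless $\mathrm{PLS}=\mathrm{FP}$ (Theorem 5.2).

### 1.3 Delineation

Section 2 describes the problem class and its optimality conditions. Section 3 presents the method. Sections 4 and 5 treat convergence and complexity. Section 6 gives an application, and Section 7 concludes.

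## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the vector of ones, and vector inequalities are componentwise.

### 2.1 Interval Analysis

For intervals $S=[\underline s,\overline s]$ and $T=[\underline t,\overline t]$ and a real number $h$, put $S\oplus T:=[\underline s+\underline t,\overline s+\overline t]$ and $S\odot h:=\{sh:s\in S\}$. The interval $S\ominus_{gH}T$ has the ends $\underline s-\underline t$ and $\overline s-\overline t$. We write $S\preceq T$ if $\underline s\le\underline t$ and $\overline s\le\overline t$. Real numbers are identified with degenerate intervals.

After collecting the midpoints of the coefficients, finite sums of functions with interval coefficients take the form
$$G_i(x)=c_i(x)\oplus\bigoplus_{j=1}^p[-r_{ij},r_{ij}]\odot h_j(x),\qquad r_{ij}\ge0,\quad i=1,\dots,m.\tag{1}$$
The *vertex realizations* of $G_i$ are the functions $f_i^s:=c_i+\sum_jr_{ij}s_jh_j$ with $s\in\{-1,1\}^p$. The boundary functions are
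$$\underline G_i=c_i-\sum_jr_{ij}|h_j|=\min_sf_i^s,\qquad \overline G_i=c_i+\sum_jr_{ij}|h_j|=\max_sf_i^s.$$

**Remark 2.1.** An IVM with smooth center $c$ and smooth radius $h$ equals $c\oplus[-1,1]\odot h$. The $gH$-difference of two such IVMs is $(c-c')\oplus[-1,1]\odot(h-h')$. Consequently, all twenty test problems of [1] have the form (1) on their boxes.

### 2.2 Multiobjective Interval Optimization Problem

Let $X:=\{x\in\mathbb R^n:b_l^\top x\le\beta_l,\ l=1,\dots,q\}$ be a nonempty polyhedron, possibly $\mathbb R^n$. We study
$$\min_{x\in X}\ (G_1(x),\dots,G_m(x))^\top.\tag{2}$$
Put $\Phi:=(\underline G_1,\dots,\underline G_m,\overline G_1,\dots,\overline G_m)^\top$. Two assumptions are in force throughout.

- **(A1)** All $c_i$ and $h_j$ have locally Lipschitz Hessians on an open set $U\supseteq X$.
- **(A2)** The set $\{x\in X:\Phi(x)\le z\}$ is bounded for every $z\in\mathbb R^{2m}$.

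**Definition 2.1** (Pareto optimal point [1]). A point $x\in X$ is *Pareto optimal* if no $y\in X\setminus\{x\}$ satisfies $G_i(y)\preceq G_i(x)$ for all $i$, that is, $\Phi(y)\le\Phi(x)$. It is *locally Pareto optimal* if no such $y$ exists near $x$.

Fix a set $\mathcal S\subseteq\{-1,1\}^p$ of *sign patterns*, let $N:=|\mathcal S|$, and define
$$\mathcal S_\delta(x):=\{\sigma\in\mathcal S:\sigma_jh_j(x)\ge-\delta\text{ for all }j\},\qquad\delta\ge0.$$
We require $\mathcal S_0(x)\ne\emptyset$ for all $x\in X$. The choice $\mathcal S=\{-1,1\}^p$ is always admissible. If all $h_j$ are nonnegative, one pattern suffices.

Given $\sigma\in\mathcal S$ and a *reference vector* $z\in\mathbb R^{2m}$, let $\mathcal A_\sigma$ consist of the following indices $a$. Each carries a function $f_a$, a level $z_a$ and a flag $\kappa_a$.

| index $a$ | $f_a(x)$ | $z_a$ | $\kappa_a$ |
|---|---|---|---|
| lower end of $G_i$ | $f_i^{-\sigma}(x)$ | $z_i$ | 1 |
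| upper end of $G_i$, with $s\in\{-1,1\}^p$ | $f_i^s(x)$ | $z_{m+i}$ | 1 |
| constraint $l$ | $b_l^\top x$ | $\beta_l$ | 0 |

Define
$$\Psi(x,z):=\max_{1\le i\le 2m}(\Phi_i(x)-z_i),\qquad\psi_\sigma(x,z):=\max_{a\in\mathcal A_\sigma,\ \kappa_a=1}(f_a(x)-z_a).$$
The formulas for the boundary functions give
$$\Psi(x,z)\le\psi_\sigma(x,z),\quad\text{with equality if }\sigma\in\mathcal S_0(x).\tag{3}$$

**Definition 2.2** (Stationary pair). A pair $(x,z)\in X\times\mathbb R^{2m}$ is *stationary* if $\Psi(x,z)=0$ and, for some $K\ge0$, we have $\Psi(y,z)\ge-K\|y-x\|^3$ for all $y\in X$ near $x$.

If $x$ is locally Pareto optimal, then $(x,\Phi(x))$ is stationary.

**Definition 2.3** (Second-order condition). A *multiplier* at $(x,z)\in X\times\mathbb R^{2m}$ consists of $\sigma\in\mathcal S$ with $\psi_\sigma(x,z)\le0$ and $\lambda\in\mathbb R_+^{\mathcal A_\sigma}$ such that
$$\sum_a\kappa_a\lambda_a=1,\qquad\sum_a\lambda_a\nabla f_a(x)=0,\qquad f_a(x)=z_a\ \text{ whenever }\lambda_a>0.$$
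Put
$$H_\lambda:=\sum_a\lambda_a\nabla^2f_a(x),\qquad T_\lambda:=\{d:\nabla f_a(x)^\top d=0\text{ whenever }\lambda_a>0\}.$$
The pair satisfies **(SOC)** if $d^\top H_\lambda d>0$ for every multiplier and every nonzero $d\in T_\lambda$.

**Lemma 2.1.** *If $(x,z)$ is stationary and satisfies (SOC), then $x$ is an isolated point of $\{y\in X:\Phi(y)\le z\}$. In particular, $x$ is locally Pareto optimal.*

*Proof.* Suppose that points $y^j\ne x$ of this set converge to $x$. Along a subsequence, one pattern $\sigma$ belongs to every $\mathcal S_0(y^j)$, and $(y^j-x)/\|y^j-x\|\to d$. Then $\sigma\in\mathcal S_0(x)$.

By (3) and stationarity, $x$ is a local minimizer of $\psi_\sigma(\cdot,z)+K\|\cdot-x\|^3$ on $X$, with value $0$. The Karush–Kuhn–Tucker (KKT) conditions for a finite maximum over a polyhedron provide a multiplier $(\sigma,\lambda)$.

If $\lambda_a>0$, then $f_a(y^j)\le z_a=f_a(x)$, so $\nabla f_a(x)^\top d\le0$. Since $\sum_a\lambda_a\nabla f_a(x)=0$, all these inequalities are equalities, and $d\in T_\lambda$. Taylor's formula gives
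$$0\ge\sum_a\lambda_a\big(f_a(y^j)-f_a(x)\big)=\tfrac12\|y^j-x\|^2\big(d^\top H_\lambda d+o(1)\big),$$
which contradicts (SOC). The last assertion follows from $\Phi(x)\le z$. ∎

We call the vertex realizations *strongly quasiconvex* if each of them satisfies
$$x\in X,\quad d\ne0,\quad\nabla f_i^s(x)^\top d=0\quad\Longrightarrow\quad d^\top\nabla^2f_i^s(x)d>0.\tag{Q}$$
This holds when the Hessians are positive definite. It also holds for nonconvex functions such as $1-\exp(-\|x\|^2)$.

**Lemma 2.2.** *Under (Q), every pair satisfies (SOC).*

*Proof.* Let $0\ne d\in T_\lambda$. Constraint indices contribute nothing to $d^\top H_\lambda d$. Every other index with $\lambda_a>0$ contributes a positive term, and at least one such index exists. ∎

## 3 Newton Method

### 3.1 Computing Descent Direction

In [1], each entry of the $gH$-gradient or $gH$-Hessian is the interval spanned by the corresponding partial derivatives of the two boundary functions. This construction forgets which end belongs to which function.

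**Proposition 3.1.** *There are two IVMs on $\mathbb R^2$ with strongly convex quadratic boundary functions that have the same value, $gH$-gradient and $gH$-Hessian at $0$. The origin is Pareto optimal for one of them and is not locally Pareto optimal for the other.*

*Proof.* Let $c:=x_1+x_2+2\|x\|^2$, $h^\pm:=(x_1+1)^2+(x_2\pm1)^2$ and $G^\pm:=[c-h^\pm,c+h^\pm]$. At $0$, both maps have value $[-2,2]$, $gH$-gradient $([-1,3],[-1,3])^\top$ and $gH$-Hessian $\operatorname{diag}([2,6],[2,6])$.

Since $3\underline G^++\overline G^+=6\|x\|^2-4$, the origin is Pareto optimal for $G^+$. Both boundary functions of $G^-$ have derivative $-2$ in the direction $(-1,-1)^\top$. ∎

For a smooth function $g$, write $\hat g(x;v):=g(x)+\nabla g(x)^\top v+\frac12v^\top\nabla^2g(x)v$. Our model of $G_i(x+v)$ is (1) with $\hat c_i$ and $\hat h_j$ in place of $c_i$ and $h_j$. We keep its upper end and freeze the signs in its lower end. This gives
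$$\begin{aligned}\tau_\sigma(x,z;v)&:=\max_{a\in\mathcal A_\sigma,\ \kappa_a=1}\big(\hat f_a(x;v)-z_a\big)\\&=\max_{1\le i\le m}\max\Big\{\hat c_i-\sum_jr_{ij}\sigma_j\hat h_j-z_i,\ \ \hat c_i+\sum_jr_{ij}|\hat h_j|-z_{m+i}\Big\}.\end{aligned}$$
The second expression is evaluated without listing the $2^p$ realizations. The first shows that $\tau_\sigma$ is convex in $v$ when the realizations have positive semidefinite Hessians.

For $\Sigma\subseteq\mathcal S$ and $M>0$, a *Newton direction* is the vector $v$ in a minimizer $(\sigma,v)$ of
$$\xi:=\min_{\sigma\in\Sigma}\ \min_{v:\,x+v\in X}\ \Big\{\tau_\sigma(x,z;v)+\tfrac M3\|v\|^3\Big\}.\tag{4}$$
The KKT conditions give $\lambda\in\mathbb R_+^{\mathcal A_\sigma}$ with $\sum_a\kappa_a\lambda_a=1$ and
$$\Big(\sum_a\lambda_a\nabla^2f_a(x)+M\|v\|I\Big)v=-\sum_a\lambda_a\nabla f_a(x),\tag{5}$$
$$\hat f_a(x;v)\le z_a+\kappa_a\big(\xi-\tfrac M3\|v\|^3\big),\quad\text{with equality if }\lambda_a>0.\tag{6}$$
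Equation (5) is the interval counterpart of the formula for the real-valued Newton direction in [2].

Fix $x^0\in X$ and $\underline M>0$. Put $z^0:=\Phi(x^0)$ and $L_0:=\{x\in X:\Phi(x)\le z^0\}$.

**Lemma 3.1.** *There is $R>0$ with the following property. If $x\in X$, $\Phi(x)\le z\le z^0$, $M\ge\underline M$ and $\Sigma\cap\mathcal S_0(x)\ne\emptyset$, then (4) has a minimizer, $\xi\le0$, and every minimizer satisfies $\|v\|\le R$.*

*Proof.* Since $L_0$ is compact, $\tau_\sigma(x,z;v)\ge-C(1+\|v\|^2)$ with $C$ independent of $x$, $z$ and $\sigma$. The objective of (4) is therefore uniformly coercive. For $v=0$ and $\sigma\in\mathcal S_0(x)$, it equals $\Psi(x,z)\le0$. ∎

### 3.2 Step Length

Let $D$ be the compact convex set of points of $X$ within distance $R$ of $\operatorname{conv}L_0$. Let $L$ be a common Lipschitz constant on $D$ for the Hessians of the vertex realizations. For $x,x+v\in D$,
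$$|f_a(x+v)-\hat f_a(x;v)|\le\tfrac L6\|v\|^3,\qquad\|\nabla f_a(x+v)-\nabla f_a(x)-\nabla^2f_a(x)v\|\le\tfrac L2\|v\|^2.\tag{7}$$
The length of the step is controlled through $M$. We accept $v$ if
$$\Psi(x+v,z)\le\xi-\tfrac M6\|v\|^3.\tag{8}$$

**Theorem 3.1.** *In the setting of Lemma 3.1, condition (8) holds whenever $M\ge L$.*

*Proof.* For the minimizing pattern $\sigma$, (3) and (7) give
$$\Psi(x+v,z)\le\psi_\sigma(x+v,z)\le\xi-\tfrac M3\|v\|^3+\tfrac L6\|v\|^3.\qquad∎$$

**Algorithm 1** (Newton method for the MIOP (2))

**Step 1** (Initialization). Choose $x^0\in X$, $\underline M>0$ and $\delta>0$. Fix one rule in Step 2 and one in Step 5. Set $z^0:=\Phi(x^0)$, $M:=\underline M$ and $k:=0$.

**Step 2** (Selection of patterns). Pick $\sigma^k\in\mathcal S_0(x^k)$.
- *Full rule:* $\Sigma_k:=\mathcal S_\delta(x^k)$.
- *Sampling rule:* $\Sigma_k:=\{\sigma^k,\pi^k\}$, where $\pi^k$ is uniformly distributed on $\mathcal S_\delta(x^k)$ given the past.

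**Step 3** (Newton direction). Solve (4) for $(x^k,z^k,\Sigma_k,M)$ to obtain $v^k$ and $\xi_k$.

**Step 4** (Step length). If (8) fails, double $M$ and return to Step 3. Otherwise set $M_k:=M$.

**Step 5** (Update). Set $x^{k+1}:=x^k+v^k$.
- *Descent rule:* $z^{k+1}:=\Phi(x^{k+1})$.
- *Anchored rule:* $z^{k+1}:=z^k+\Psi(x^{k+1},z^k)\mathbf 1$.

Increase $k$ by one and go to Step 2.

By Lemma 3.1, Theorem 3.1 and induction, the algorithm is well defined, $M_k\le\overline M:=\max\{\underline M,2L\}$, $x^k\in L_0$, $\xi_k\le0$, and
$$\Phi(x^{k+1})\le z^{k+1}\le z^k+\big(\xi_k-\tfrac{M_k}6\|v^k\|^3\big)\mathbf 1.\tag{9}$$
Under the descent rule, $G_i(x^{k+1})\preceq G_i(x^k)$ for all $i$ and $k$. The anchored rule decreases the Chebyshev-type scalarization $\Psi(\cdot,z^0)$ and guarantees only $G_i(x^k)\preceq G_i(x^0)$.

From now on, $K:=L/6+\overline M/3$. Testing (4) with $v=y-x^k$ gives
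$$\xi_k\le\psi_\sigma(y,z^k)+K\|y-x^k\|^3\qquad\text{for all }\sigma\in\Sigma_k,\ y\in D.\tag{10}$$

**Remark 3.1.** Under the full rule, one may stop when $\xi_k>-\epsilon$. By (3) and (10), no $y\in X$ with $\max_j|h_j(y)-h_j(x^k)|\le\delta$ then lowers all $2m$ boundary values by $\epsilon+K\|y-x^k\|^3$. In the analysis, we let the algorithm run indefinitely.

**Remark 3.2.** The pattern $\sigma^k$ alone would not suffice. On $[-1,1]$, consider
$$G(x)=x^2\oplus[-1,1]\odot x\oplus[0,2]\odot(1-x).$$
Both ends decrease to the right of $0$. If the sign of $x$ is frozen at $-1$, however, the Newton direction at $0$ is zero.

## 4 Convergence Analysis

Unless a rule is specified, the results hold for all four combinations of rules. Under the sampling rule, the conclusions of this section hold with probability one.

### 4.1 Global Convergence

**Theorem 4.1.** *The sequence $\{z^k\}$ decreases to a limit $z^\star$, and $\xi_k\to0$ and $v^k\to0$. For every accumulation point $x^\star$ of $\{x^k\}$, the pair $(x^\star,z^\star)$ is stationary.*

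*Proof.* The first assertions follow from (9), because $\Phi$ is bounded on $L_0$. The same inequality gives $\Phi(x^\star)\le z^\star$.

We claim that each $\sigma\in\mathcal S_0(x^\star)$ belongs to $\Sigma_k$ along some subsequence with $x^k\to x^\star$. For the full rule, this follows from continuity.

For the sampling rule, consider a pattern $\sigma$ and an open ball $V$ with rational center and radius such that $\sigma\in\mathcal S_\delta(x)$ on $V\cap X$. Whenever $x^k\in V$, the conditional probability of $\pi^k=\sigma$ is at least $1/N$. By Lévy's conditional Borel–Cantelli lemma, almost surely, if $V$ is visited infinitely often, then $\pi^k=\sigma$ at infinitely many visits. There are countably many pairs $(\sigma,V)$, so this holds for all of them simultaneously. Shrinking $V$ to $x^\star$ proves the claim.

Passing to the limit in (10) gives
$$\psi_\sigma(y,z^\star)\ge-K\|y-x^\star\|^3\qquad\text{for all }y\in D,\ \sigma\in\mathcal S_0(x^\star).$$
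Every $y\in X$ near $x^\star$ lies in $D$ and satisfies $\mathcal S_0(y)\subseteq\mathcal S_0(x^\star)$. Hence (3) yields $\Psi(y,z^\star)\ge-K\|y-x^\star\|^3$. Taking $y=x^\star$ shows that $\Psi(x^\star,z^\star)=0$. ∎

### 4.2 Quadratic Convergence

The limit is not known in advance, and the patterns, active indices and multipliers may change forever. The next proof needs none of them to settle. As in [7], it exploits the fact that the limit is no worse than the iterates.

**Theorem 4.2.** *Suppose that $(x^\star,z^\star)$ satisfies (SOC) for some accumulation point $x^\star$. Then $x^\star$ is locally Pareto optimal, $G_i(x^\star)\preceq G_i(x^0)$ for all $i$, and $x^k\to x^\star$. Moreover, there is $C>0$ such that*
$$\|x^{k+1}-x^\star\|\le C\|x^k-x^\star\|^2\qquad\text{for all sufficiently large }k.$$

Under the descent rule, $z^\star=\Phi(x^\star)$, so the hypothesis concerns the point $x^\star$ alone.

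*Proof.* By Theorem 4.1 and Lemma 2.1, $x^\star$ is locally Pareto optimal and isolated in $\{y\in X:\Phi(y)\le z^\star\}$. This subset of $L_0$ contains all accumulation points. If the sequence did not converge to $x^\star$, then, since $v^k\to0$, it would visit every sufficiently small closed annulus centered at $x^\star$ infinitely often. This would produce other accumulation points arbitrarily close to $x^\star$. Thus $x^k\to x^\star$.

We next show that, for some $C_1$,
$$\|x^{k+1}-x^\star\|\le C_1\|v^k\|^2\qquad\text{for all large }k.\tag{11}$$
Suppose not. Along a subsequence, $t_k:=\|x^{k+1}-x^\star\|>0$ and $\|v^k\|^2=o(t_k)$.

Let $\lambda^k$ satisfy (5) and (6) at iteration $k$. By Carathéodory's theorem for cones, we may assume that the constraint normals with positive multipliers are linearly independent. Then (5) shows that $\{\lambda^k\}$ is bounded. Pass to a further subsequence along which the minimizing pattern $\sigma$ and the set $J:=\{a:\lambda_a^k>0\}$ are constant, and
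$$\lambda^k\to\lambda,\qquad(x^{k+1}-x^\star)/t_k\to d,\qquad\|d\|=1.$$
Write $g_a:=\nabla f_a(x^\star)$. Taking limits in (5) and (6) gives
$$\psi_\sigma(x^\star,z^\star)\le0,\qquad\sum_{a\in J}\lambda_ag_a=0,\qquad f_a(x^\star)=z_a^\star\ \text{ for all }a\in J.$$
So $(\sigma,\lambda)$ is a multiplier at $(x^\star,z^\star)$.

Let $a\in J$. If $\kappa_a=0$, then $f_a(x^{k+1})=f_a(x^\star)$ by (6). If $\kappa_a=1$, then (6), (7) and (9) give
$$f_a(x^{k+1})\ge z_a^k+\xi_k-K\|v^k\|^3\ge z_a^{k+1}-K\|v^k\|^3\ge f_a(x^\star)-K\|v^k\|^3.$$
Subtracting $f_a(x^\star)$, dividing by $t_k$ and taking limits, we obtain in both cases
$$g_a^\top d\ge0\qquad\text{for all }a\in J.\tag{12}$$
This includes the indices whose multipliers tend to zero. Since $\sum_a\lambda_ag_a^\top d=0$, it follows from (12) that $d\in T_\lambda$.

On the other hand, (5) and (7) give $\sum_{a\in J}\lambda_a^k\nabla f_a(x^{k+1})=O(\|v^k\|^2)=o(t_k)$. Expanding the gradients at $x^\star$ yields
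$$\frac1{t_k}\sum_{a\in J}\lambda_a^kg_a+H_\lambda d\longrightarrow0.$$
Take the inner product with $d$. The first term is nonnegative for every $k$ by (12), so $d^\top H_\lambda d\le0$. This contradicts (SOC) and proves (11).

Finally, $\|v^k\|\le\|x^k-x^\star\|+C_1\|v^k\|^2$ and $v^k\to0$. Hence $\|v^k\|\le2\|x^k-x^\star\|$ for large $k$, and the theorem holds with $C=4C_1$. ∎

**Corollary 4.1.** *Under (Q), Algorithm 1 converges Q-quadratically from every $x^0\in X$ to a locally Pareto optimal point. If the boundary functions are also convex, the limit is Pareto optimal.*

*Proof.* An accumulation point exists because $L_0$ is compact. Apply Lemma 2.2 and Theorem 4.2. If $\Phi$ is convex and $\Phi(y)\le\Phi(x^\star)$, the same inequality holds on the segment from $x^\star$ to $y$, so $y=x^\star$. ∎

The second assertion covers smooth, strongly convex boundary functions as considered in [1]. In that special case, the rate can also be obtained by applying [2] to $\Phi$ when $X=\mathbb R^n$. That reduction is unavailable once the boundary functions interchange.

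**Corollary 4.2.** *Let $\bar x$ be Pareto optimal and let $(\bar x,\Phi(\bar x))$ satisfy (SOC). For every $\rho>0$ and every $x^0\in X$ sufficiently close to $\bar x$, the iterates stay within distance $\rho$ of $\bar x$ and converge Q-quadratically to a locally Pareto optimal point.*

*Proof.* By (A2) and Definition 2.1, the compact set $L_0$ shrinks to $\{\bar x\}$ as $x^0\to\bar x$. Since $\Phi(x^\star)\le z^\star\le\Phi(x^0)$, the pairs $(x^\star,z^\star)$ of Theorem 4.1 approach $(\bar x,\Phi(\bar x))$. It remains to show that (SOC) holds near this pair.

Otherwise there are pairs converging to it, with multipliers $(\sigma,\lambda^j)$ and unit vectors $d^j\in T_{\lambda^j}$ satisfying $(d^j)^\top H_{\lambda^j}d^j\le0$. Apply the Carathéodory reduction to the constraint multipliers. It makes $\{\lambda^j\}$ bounded, preserves $H_{\lambda^j}$ and can only enlarge $T_{\lambda^j}$. Any accumulation point of $(\lambda^j,d^j)$ then violates (SOC) at $(\bar x,\Phi(\bar x))$. ∎

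Under (Q), the limits obtained from a dense set of initial points therefore approximate every Pareto optimal point.

**Remark 4.1.** In (SOC), "every multiplier" cannot be replaced by "some multiplier". For $G(x)=[x^4,x^4+x^2]$, the multiplier concentrated on the upper boundary function has $H_\lambda=2$ at $0$. Under the descent rule, however, $\xi\le0$ forces $4x^3v+6x^2v^2\le0$. Hence $|x^{k+1}|\ge|x^k|/3$.

### 4.3 Generic Nonconvex Problems

**Theorem 4.3.** *Fix data satisfying (A1) and a point $x^0\in X$. There is a Lebesgue null set $E\subset\mathbb R^n$ with the following property. Let $u\notin E$, and suppose that the MIOP with objectives $G_i(x)\oplus u^\top x$ satisfies (A2). Then Algorithm 1 with the anchored rule converges Q-quadratically to a locally Pareto optimal point of this MIOP.*

For bounded $X$, (A2) is automatic. The perturbation does not move the kinks, so the active gradients can remain linearly dependent. The following lemma allows for this.

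**Lemma 4.1.** *Let $F_a$ be finitely many $C^2$ functions on an open subset of $\mathbb R^{n'}$. Almost every $\zeta\in\mathbb R^{n'}$ has the following property. Suppose that $w$ and $\lambda\ge0$ satisfy*
$$\sum_a\lambda_a\nabla F_a(w)=-\zeta,\qquad\lambda_aF_a(w)=0\ \text{ for all }a.$$
*Put $B:=\sum_a\lambda_a\nabla^2F_a(w)$ and $T:=\{d:\nabla F_a(w)^\top d=0\text{ whenever }\lambda_a>0\}$. Then:*

*(i) For every $d\in T$, there is a curve $w(\alpha)=w+\alpha d+o(\alpha)$ such that $F_b(w(\alpha))=o(\alpha^2)$ for every $b$ with $F_b(w)=0$, and*
$$\zeta^\top(w(\alpha)-w)=\tfrac12\alpha^2d^\top Bd+o(\alpha^2).\tag{13}$$

*(ii) The quadratic form of $B$ is nondegenerate on $T$.*

*Proof.* For a nonempty index set $J$, let $\mathcal M_J$ be the set where the functions $F_a$, $a\in J$, vanish and have linearly independent gradients. It is empty or a $C^2$ manifold of dimension $n'-|J|$. The map
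$$\Gamma_J:\mathcal M_J\times\mathbb R^J\to\mathbb R^{n'},\qquad\Gamma_J(w,\nu):=-\sum_{a\in J}\nu_a\nabla F_a(w),$$
is $C^1$ between manifolds of equal dimension. It therefore maps null sets to null sets, and its critical values form a null set by Sard's theorem.

For an index $b$, let $Z_{J,b}$ be the set of zeros $w\in\mathcal M_J$ of $F_b$ at which the estimate $F_b(w')=o(\|w'-w\|^2)$, $w'\in\mathcal M_J$, fails. Let $\varphi$ denote $F_b$ in a chart. In this chart, $Z_{J,b}$ is contained in
$$\{\varphi=0,\ \nabla\varphi\ne0\}\ \cup\ \bigcup_i\{\partial_i\varphi=0,\ \nabla\partial_i\varphi\ne0\}.$$
This is a finite union of $C^1$ hypersurfaces, so $Z_{J,b}$ is null in $\mathcal M_J$. If $\dim\mathcal M_J=0$, it is empty.

Now let $\zeta\ne0$ be a regular value of every $\Gamma_J$ that lies outside all the sets $\Gamma_J(Z_{J,b}\times\mathbb R^J)$. Almost every $\zeta$ qualifies. Given $(w,\lambda)$, Carathéodory's theorem provides $J\subseteq\{a:\lambda_a>0\}$ and $\nu$ with $w\in\mathcal M_J$ and $\zeta=\Gamma_J(w,\nu)$.

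By the choice of $\zeta$, every $F_b$ that vanishes at $w$ is $o(\|w'-w\|^2)$ on $\mathcal M_J$. Its gradient is then normal to $\mathcal M_J$, so the tangent space of $\mathcal M_J$ at $w$ equals $T$. For $d\in T$, choose a curve in $\mathcal M_J$ with initial velocity $d$. Taylor's formula gives
$$o(\alpha^2)=\sum_a\lambda_aF_a(w(\alpha))=-\zeta^\top(w(\alpha)-w)+\tfrac12\alpha^2d^\top Bd+o(\alpha^2).$$
This proves (i).

The same calculation with $\nu$ in place of $\lambda$ shows that $B$ and $B':=\sum_{a\in J}\nu_a\nabla^2F_a(w)$ define the same quadratic form on $T$. The derivative of $\Gamma_J$ at $(w,\nu)$ is
$$(d,\nu')\longmapsto-B'd-\sum_{a\in J}\nu_a'\nabla F_a(w),\qquad d\in T,$$
and it is injective. The gradients in this sum span $T^\perp$. Hence $d\in T$ and $B'd\in T^\perp$ imply $d=0$, which proves (ii). ∎

*Proof of Theorem 4.3.* Let $f_a$ and $\bar z:=\Phi(x^0)$ refer to the unperturbed problem. For each $\sigma\in\mathcal S$, apply Lemma 4.1 on $U\times\mathbb R$ to
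$$F_a(x,t):=f_a(x)-\bar z_a-\kappa_at,\qquad a\in\mathcal A_\sigma.$$
The property in the lemma is invariant under positive scaling of $\zeta$. By Fubini's theorem, $\zeta:=(u,1)$ has it for all $\sigma$ whenever $u$ lies outside a null set $E$.

Fix $u\notin E$. The perturbed functions are $\tilde f_a(x)=f_a(x)+\kappa_au^\top x$, and from now on $\Psi$ and $\psi_\sigma$ refer to them. Let $x^\star$ be an accumulation point. The anchored rule gives $z^\star=\bar z+\theta\mathbf 1$ for some $\theta\in\mathbb R$. With $w^\star:=(x^\star,\theta-u^\top x^\star)$, we have
$$\tilde f_a(x)-z_a^\star=F_a(w)+\kappa_a\zeta^\top(w-w^\star)\qquad\text{for all }w=(x,t).\tag{14}$$

Let $(\sigma,\lambda)$ be a multiplier at $(x^\star,z^\star)$. By (14), $F_a(w^\star)\le0$ for all $a$, and $(w^\star,\lambda)$ satisfies the hypotheses of Lemma 4.1. Moreover, $d\mapsto(d,-u^\top d)$ identifies $T_\lambda$ with $T$ and the form of $H_\lambda$ with that of $B$. Thus $H_\lambda$ is nondegenerate on $T_\lambda$.

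Take $d\in T_\lambda$ and the corresponding curve $w(\alpha)=(x(\alpha),t(\alpha))$. The point $x(\alpha)$ violates the inequalities defining $X$ by at most $o(\alpha^2)$. By Hoffman's bound [16], the distance to a nonempty polyhedron is at most a constant times the largest violation. So there are points $y(\alpha)=x(\alpha)+o(\alpha^2)$ in $X$.

Indices with $F_a(w^\star)<0$ do not affect $\psi_\sigma$ for small $\alpha$. Hence Theorem 4.1, (3), (13) and (14) give
$$-K\|y(\alpha)-x^\star\|^3\le\Psi(y(\alpha),z^\star)\le\psi_\sigma(y(\alpha),z^\star)=\tfrac12\alpha^2d^\top H_\lambda d+o(\alpha^2).$$
The left side is $O(|\alpha|^3)$, so $H_\lambda$ is positive semidefinite on $T_\lambda$. Being nondegenerate, it is positive definite there. Thus (SOC) holds, and Theorem 4.2 applies. ∎

## 5 Complexity Analysis

The preceding rates are asymptotic. For strongly convex realizations, we can also bound the whole run.

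**Theorem 5.1.** *Let every vertex realization be $\mu$-strongly convex on $X$. Put $\Delta:=-\min_X\Psi(\cdot,z^0)$ and $\gamma:=72K^2/\mu^3$. For $0<\epsilon\le1/(3\gamma)$, the number of iterations with $\xi_k\le-\epsilon$ is at most*
$$N\Big(6(\gamma\Delta)^{1/4}+\log_{3/2}\log_3\frac1{\gamma\epsilon}+3\Big).$$

*Proof.* Put $\Delta_k(\sigma):=-\min_X\psi_\sigma(\cdot,z^k)$. By (3) and (9),
$$\Delta_k(\sigma)\le\Delta,\qquad\Delta_{k+1}(\sigma)\le\Delta_k(\sigma)+\xi_k\qquad\text{for all }\sigma\in\mathcal S.\tag{15}$$

Suppose that $\sigma=\sigma^k$, and let $y$ minimize $\psi_\sigma(\cdot,z^k)$ on $X$. Since $\psi_\sigma(x^k,z^k)\le0$, we have $\Delta_k(\sigma)\ge0$ and $y\in L_0$. Strong convexity gives $\frac\mu2\|y-x^k\|^2\le\Delta_k(\sigma)$. Applying (10) at $x^k+t(y-x^k)$ and using convexity, we get
$$\xi_k\le-t\Delta_k(\sigma)+\tfrac13t^3\gamma^{1/2}\Delta_k(\sigma)^{3/2},\qquad t\in[0,1].$$

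Fix $\sigma$. Let $k_1<k_2<\cdots$ be the iterations with $\sigma^k=\sigma$, and put $\omega_l:=\gamma\Delta_{k_l}(\sigma)\ge0$. The last inequality and (15) imply
$$\omega_{l+1}\le(1-t)\omega_l+\tfrac13t^3\omega_l^{3/2},\qquad t\in[0,1].$$

If $\omega_l>1$, take $t=\omega_l^{-1/4}$. Then $\omega_{l+1}\le\omega_l-\frac23\omega_l^{3/4}$, so $\omega_{l+1}^{1/4}\le\omega_l^{1/4}-\frac16$. Hence at most $6(\gamma\Delta)^{1/4}$ terms exceed $1$.

If $\omega_l\le1$, take $t=1$ from then on. This gives $\omega_{l+1+j}\le3^{-(3/2)^j}$ for $j\ge0$. Altogether, at most
$$6(\gamma\Delta)^{1/4}+\log_{3/2}\log_3\frac1{\gamma\epsilon}+2$$
terms satisfy $\omega_l\ge\gamma\epsilon$.

Finally, let $\xi_k\le-\epsilon$. Take $\sigma:=\sigma^{k+1}$ and write $k+1=k_l$. Since $\Delta_{k+1}(\sigma)\ge0$, (15) gives $\Delta_k(\sigma)\ge\epsilon$. By monotonicity, either $l=1$ or $\omega_{l-1}\ge\gamma\epsilon$. The map $k\mapsto(\sigma,l)$ is injective, so summing over $\sigma$ completes the proof. ∎

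The number $N$ can be exponentially large. The next result shows that the combinatorial difficulty belongs to the problem. We use the theorem of Schäffer and Yannakakis [17]: in a graph with positive integer edge weights, finding a cut whose weight cannot be increased by moving one vertex is PLS-complete.

**Theorem 5.2.** *Given an instance of (2) and a point $x^0\in X$, it is PLS-hard to find a point at maximum-norm distance less than $1/2$ from some locally Pareto optimal point in $L_0$. This holds even when $m=1$, $X$ is a box, the $h_j$ are linear, and the realizations are strongly convex quadratics.*

*Proof.* Take a weighted graph with $n$ vertices, none isolated, and edges $e=1,\dots,E$. Replace each weight $w_e$ by $2^Ew_e+2^{e-1}$. Distinct edge sets now have distinct weights, and a locally maximal cut for the new weights is locally maximal for the old ones. Put
$$W:=\sum_ew_e,\qquad\eta:=\frac1{8W},\qquad P(x):=\sum_{e=\{j,l\}}w_e|x_j-x_l|.$$
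On $X:=[0,1]^n\times[0,2W]$, with initial point $(0,2W)$, define
$$G(x,y):=\eta(\|x\|^2+y^2)\oplus[-1,2]\odot y\oplus\bigoplus_{e=\{j,l\}}[-w_e,w_e]\odot(x_j-x_l).$$
Its boundary functions are
$$\underline G=\eta(\|x\|^2+y^2)-y-P(x),\qquad\overline G=\eta(\|x\|^2+y^2)+2y+P(x).$$
Let $(x,y)\in L_0$ be locally Pareto optimal. Such a point exists by Corollary 4.1. The inequality $\underline G(x,y)\le\underline G(0,2W)$ gives $y\ge W/2>0$.

Let $d=\pm\mathbf e_j$ be a feasible coordinate direction for $[0,1]^n$ at $x$. The directional derivative $\rho:=P'(x;d)$ is an integer. If $\rho\ge1$, then both boundary functions have derivative at most $2\eta-\rho/3<0$ in the feasible direction $(d,-2\rho/3)$. This is impossible, so $P'(x;d)\le0$.

Let $w^<$, $w^=$ and $w^>$ be the total weights of the edges from $j$ to neighbors $l$ with $x_l<x_j$, $x_l=x_j$ and $x_l>x_j$, respectively. Then
$$P'(x;\pm\mathbf e_j)=w^=\pm(w^<-w^>).$$
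If $0<x_j<1$, both derivatives are nonpositive. This forces $w^==0$ and $w^<=w^>$, so two distinct edge sets have the same weight, a contradiction.

Hence $x\in\{0,1\}^n$. The derivative in the feasible direction is now the gain from moving vertex $j$, so $x$ defines a locally maximal cut. Any point at distance less than $1/2$ reveals this cut by rounding. ∎

When the kinks are in general position, one sampled pattern detects descent with a probability that does not depend on their number.

**Proposition 5.1.** *Let $\mathcal S=\{-1,1\}^p$ and $x\in X$. Suppose that the vectors $\nabla h_j(x)$ with $h_j(x)=0$, together with the active constraint normals, are linearly independent. If a feasible direction $d$ satisfies $\Phi'(x;d)<0$ in every component, then at least a fraction $4^{-m}$ of the patterns $\sigma\in\mathcal S_0(x)$ give $\xi<0$ in (4) with $z=\Phi(x)$ and $\Sigma=\{\sigma\}$.*

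*Proof.* Using a basis dual to the independent vectors, write $d$ as a sum of vectors, each non-orthogonal to at most one of them, with distinct summands corresponding to distinct vectors. The cone generated by the summands consists of feasible directions, and $\Phi'(x;\cdot)$ is linear on it.

By Carathéodory's theorem in $\mathbb R^{2m}$, a nonnegative combination $d'$ of at most $2m$ summands satisfies $\Phi'(x;d')=\Phi'(x;d)$. At most $2m$ indices $j$ with $h_j(x)=0$ have $\nabla h_j(x)^\top d'\ne0$. At least a fraction $2^{-2m}$ of $\mathcal S_0(x)$ matches the signs of these numbers. For each matching pattern, $\tau_\sigma(x,z;\cdot)$ vanishes at $0$ and has a negative derivative along $d'$. Thus $\xi<0$. ∎

## 6 Application

The portfolio problem in [1] has nonnegative holdings. If short positions are allowed, the boundary functions interchange whenever a holding changes sign.

Let $X:=\{x\in[-1,1]^n:\sum_jx_j=1\}$. Let the intervals $D_j$ and $V_{jl}$ contain the expected losses and the covariances, and let $\eta\|x-\bar x\|^2$ with $\eta>0$ be the cost of trading from a current portfolio $\bar x$. The objectives are
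$$G_1(x)=\eta\|x-\bar x\|^2\oplus\bigoplus_jD_j\odot x_j,\qquad G_2(x)=\bigoplus_jV_{jj}\odot x_j^2\oplus\bigoplus_{j<l}V_{jl}\odot2x_jx_l.$$

If every symmetric matrix with entries in the intervals $V_{jl}$ is positive definite, then (Q) holds. With the sampling and descent rules, each iteration solves at most two convex programs, and no step is rejected because $L=0$. By Corollary 4.1, the portfolios converge almost surely and Q-quadratically to a locally Pareto optimal portfolio, however many of its holdings vanish. Neither end of the loss interval or the risk interval ever increases.

## 7 Conclusion and Future Directions

Applying interval arithmetic to Taylor models gives a Newton method that remains quadratically convergent when boundary functions interchange. The rate holds from every initial point for strongly quasiconvex realizations (Corollary 4.1). For general data, it holds under a second-order condition (Theorem 4.2) and, with the anchored rule, after almost every linear perturbation (Theorem 4.3). These results concern Algorithm 1. We claim no rate for the $gH$-based iteration of [1].

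Three questions remain. We do not know whether Theorem 4.3 holds for the descent rule. Our analysis assumes exact solutions of (4), which can be a nonconvex problem for nonconvex realizations, so an inexact version would be useful. Finally, objectives that depend nonlinearly on interval parameters can have infinitely many extreme realizations, and the finiteness arguments used here do not cover them.
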